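# Optimal High-Precision Broadcast of Generic Regularizers for Parameter Coaching in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In parameter coaching, an edge server sends each of $N$ clients a regularizer that combines all client models with layer-wise weights. To shorten the download, it withholds a layer when the client's weight on itself, its self-relationship, is large. This paper asks how much download the client's own model can save when nothing is withheld. We consider one broadcast link, weights known to all parties, arbitrary bounded parameters, and the limit of high precision. For almost every choice of weights, the optimal download is exactly half of the uncoded one, whatever the self-relationships are. This follows from a general theorem on broadcasting linear functions. For every family of subspaces that the receivers must learn, and almost every choice of side information inside these subspaces, the optimal cost is the value of a linear program. Up to any $\epsilon$, the same holds with high probability over every sufficiently large finite field. We solve the program in closed form for generic symmetric instances with any number of receivers. This determines the generic capacity of symmetric linear computation broadcast, previously known exactly for at most three or sufficiently many receivers, and within a factor of two in general. The codes are asymptotic and are not designed for machine precision.

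**Index Terms**—Personalized Federated Learning, Side Information, Computation Broadcast, Interference Alignment.

## 1 Introduction

In Mobile Edge Computing (MEC), one transmission from an edge server can reach all of its clients. Ordinary federated learning benefits from this, since everybody downloads the same model. Personalized Federated Learning (pFL) appears to lose the benefit, because everybody downloads a different one.

The Knowledge-Aware Parameter Coaching method (KAPC) of Zhi *et al.* [1] is an example. For layer $l$, client $i$ needs the regularizer

$$\mathbf s_i^l=\sum_{j=1}^N r_{ij}^l\,\mathbf w_j^l, \tag{1}$$

where the weights form a *relationship cube*. Its Bidirectional Layer Selection method (BLS) withholds $\mathbf s_i^l$ when the self-relationship $r_{ii}^l$ passes a threshold, because the client already holds $\mathbf w_i^l$. However, the client holds that layer whether $r_{ii}^l$ is large or small. This suggests a question: *how much download is a client's own model worth?*

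There are two difficulties. First, linear coding of each parameter saves at most $\sqrt N$ of the $N$ transmissions for generic weights, so a larger saving needs another kind of code. Second, once some regularizers are withheld and some old ones are cached, the problem falls outside the cases of computation broadcast that have been solved.

The main contributions are as follows.

- We determine the optimal cost of broadcasting linear functions for arbitrary subspaces, any number of receivers and unequal dimensions, provided that the side information is generic within each subspace. The cost is the linear programming relaxation of the scalar linear coding problem. This holds over the reals at high precision, and asymptotically over large finite fields, including prime fields.
- We give a closed form for generic symmetric instances, which removes the factor-two gap left by Yao and Jafar [7].
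- For KAPC with generic weights at high precision, we show that the optimal download is $N/2$ models. It remains $N/2$ as long as at least $N/2+1$ clients are served, so withholding a few regularizers saves nothing under optimal coding.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 presents the code and its optimality. Section 5 gives the closed form, and Section 6 applies it to KAPC. Section 7 lists numerical values, and Section 8 concludes. Proofs are in the appendices.

## 2 Related Works

### 2.1 Downlink Reduction in Personalized Federated Learning

Layer-wise aggregation [1], [2] produces a separate download for every client. Zhi *et al.* [1] withhold layers, while Mestoukirdi *et al.* [3] cluster the weight vectors and send one model per cluster. Both methods change what the clients receive. Here each receiver obtains its own regularizer to the required precision.

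### 2.2 Computation Broadcast

Broadcasting linear functions to receivers with linear side information generalizes index coding [4]. Over finite fields, the optimal cost is known for two receivers [5] and for three [6]. A wireless version is studied in [8].

The closest work is that of Yao and Jafar [7]. They take uniformly random coefficients in $\mathbb F_q$, where $q$ grows in fixed characteristic. The data have dimension $d$, and each of $K$ receivers knows $c$ combinations and wants $m$ more. For $m+c\le d$ they find the cost $dm/(m+c)$ when $K$ is large, with $K\ge d$ sufficient. For arbitrary $K$ they determine it within a factor of two. Our value $N/2$ is the real counterpart of their formula, and the use of interference alignment for this problem is their idea. What is new here is an exact answer for every $K$ and every family of subspaces.

### 2.3 Alignment and Subspace Inequalities

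Nearly invariant sets of monomials were introduced by Cadambe and Jafar [9] and adapted to real channels in [10]. Explicit algebraic conditions on the coefficients appear in [11]. Our code combines such a set with random dilations.

Our lower bound is an entropy inequality of Brascamp–Lieb type [12], [13], proved with a Harder–Narasimhan filtration [14]. The closed form uses a dimension count from quiver theory [15]. Its breakpoints resemble those of subspace alignment chains [16].

## 3 System Architecture and Preliminary

### 3.1 System Architecture

The server stores the last upload of every layer from each of $N$ clients, and each client remembers its own upload. The server must deliver (1) to $K\le N$ *receivers*. The other clients are idle or have their regularizers withheld. If the stored copies of a layer have not changed while the weights have, a receiver may also hold $c-1$ earlier regularizers of that layer. It then knows $c$ combinations in total.

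All receivers hear the same message. The weights are known to everybody, and the cost of describing them is not counted. A code may depend on the weights, but must work for all parameter values in $[0,1]$.

### 3.2 The Preliminary

Let $\mathbb F$ be $\mathbb R$ or $\mathbb F_q$. An *instance* consists of matrices $P_i\in\mathbb F^{p_i\times d}$ of rank $p_i$ and $E_i\in\mathbb F^{c_i\times p_i}$, where $c_i\le p_i$ and $1\le i\le K$. The server holds $X\in\mathbb F^{d\times n}$. Receiver $i$ knows $E_iP_iX$ and must learn $P_iX$. We write $\mathcal P_i$ for the row space of $P_i$, and $m_i=p_i-c_i$.

**Definition 1 (Download cost).** Over $\mathbb F_q$, let $B_n$ be the least number of broadcast bits that allows exact recovery for all $X$.

Over $\mathbb R$, let $X\in[0,1]^{d\times n}$. Receiver $i$ is given an arbitrary entrywise $2^{-b}$-approximation of $E_iP_iX$ and must output such an approximation of $P_iX$. Let $B_n(b)$ be the least number of bits that makes this possible, and put

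$$\underline C=\liminf_{b\to\infty}\ \inf_n\frac{B_n(b)}{nb},\qquad \overline C=\limsup_{b\to\infty}\ \sup_n\frac{B_n(b)}{nb}.$$

When these agree, their value $C$ is the *download cost*.

The real costs depend only on the row spaces of $P_i$ and $E_iP_i$, and are invariant under a change of data coordinates. Indeed, such changes alter ranges and errors by constant factors. A bounded range is covered by boundedly many unit cubes. Any approximation can be sharpened by a constant factor if the server sends a constant number of low-order bits per entry. Hence $B_n(b)$ changes by $O(n)$.

## 4 Subspace Mixing Broadcast Method

### 4.1 Subspace Program

A scalar linear code broadcasts the linear forms in a subspace $A\subseteq\mathbb F^d$. It costs $\dim A$, and it can serve receiver $i$ only if $\dim(A\cap\mathcal P_i)\ge m_i$. We require this only on average:

$$\Delta=\min\big\{\mathbb E\dim A:\ \mathbb E\dim(A\cap\mathcal P_i)\ge m_i\ \text{ for all } i\big\}. \tag{2}$$

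The minimum is over finitely supported random subspaces $A$. Only finitely many vectors of dimensions occur, so (2) is a finite linear program.

Time sharing does not achieve (2). For KAPC, an optimal $A$ is zero or the whole space with equal probability, and time sharing would leave half of the parameters undelivered. The subspaces have to be mixed within each number.

### 4.2 Codebook

Take an optimal solution of (2) supported on at most $K+1$ subspaces $A_a$, with probabilities $\theta_a>0$. Let $U_a$ be the annihilator of $A_a$, of dimension $u_a$, and let the columns of $G_a$ be a basis of $U_a$. Then

$$\sum_a\theta_au_a=d-\Delta,\qquad \sum_a\theta_a\dim(P_iU_a)\le c_i. \tag{3}$$

Let $\Gamma$ consist of $0$, $1$ and the entries of all $G_a$ and $P_iG_a$. For $H\subseteq\mathbb F$, define

$$H^+=\Big\{\sum_{k=1}^d\gamma_k(h_k-h_k'):\ \gamma_k\in\Gamma,\ h_k,h_k'\in H\Big\}.$$

Given $\eta\in(0,1)$, Appendix B finds a finite alphabet $H$ with $|H^+|\le|H|^{1+\eta}$. Put $Q=2^b$ over $\mathbb R$ and $Q=q$ over $\mathbb F_q$. The codebook is

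$$V=\Big\{\sum_a\sum_{j=1}^{J_a}t_{aj}G_ah_{aj}:\ h_{aj}\in H^{u_a}\Big\},\qquad J_a=\Big\lfloor\frac{(1-\eta)\theta_a\log Q}{\log|H^+|}\Big\rfloor. \tag{4}$$

The scalars $t_{aj}$ are drawn at random and then fixed. The set $V$ is large, but each image $P_iV$ is small enough for the side information to identify its points.

### 4.3 Broadcast Procedures

The parties share a list $\mathcal Z$ of shifts such that the sets $z+V$ cover the data space. Over $\mathbb R$, they cover it up to distance $2\kappa/Q$ in the maximum norm, for a small constant $\kappa$.

**Algorithm 1** Encoding in the server

1. For each column $x$ of $X$, find $z\in\mathcal Z$ such that $z+V$ covers $x$.
2. Broadcast the index of $z$.

**Algorithm 2** Decoding in receiver $i$

1. Given $z$ and side information $y$, find $v'\in V$ with $\|E_iP_i(z+v')-y\|_\infty\le2/Q$. Over $\mathbb F_q$, require equality.
2. Return $P_i(z+v')$.

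### 4.4 Optimality Analysis

The lower bound needs no assumption and covers nonlinear codes of any block length.

**Theorem 1 (Lower bound).** Every real instance has $\underline C\ge\Delta$. Every instance over $\mathbb F_q$ has $B_n\ge\Delta\,n\log_2q$.

The proof is in Appendix A. For the matching upper bound over $\mathbb R$, we use the following condition.

**Assumption 1 (generic side information).** The entries of $E_1,\dots,E_K$ are algebraically independent over the field generated by the entries of $P_1,\dots,P_K$.

For any fixed $P_1,\dots,P_K$, this holds for almost all $E_1,\dots,E_K$.

**Theorem 2 (Achievability).** Let $\epsilon>0$.

(i) Over $\mathbb R$, for any $P_1,\dots,P_K$, there is a nonzero polynomial in the entries of the $E_i$ such that $\overline C\le\Delta+\epsilon$ outside its zero set. Under Assumption 1, $C=\Delta$.

(ii) There is $q_0=q_0(K,d,\epsilon)$ with the following property. For every $q\ge q_0$ and all $P_1,\dots,P_K$ over $\mathbb F_q$, independent uniform matrices $E_i$ give $B_1\le(\Delta+\epsilon)\log_2q$ with probability at least $1-\epsilon$.

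Thus, for generic side information, its position inside $\mathcal P_i$ is irrelevant and only its dimension matters. The proof is in Appendix B.

Some genericity is necessary. Suppose that $N$ receivers form a cycle, in which receiver $i$ knows $x_i$ and wants $x_{i+1}$. The message and $x_1$ determine all coordinates successively, so $\underline C\ge N-1$. However, $\Delta\le N/2$.

## 5 Closed Form for Symmetric Instances

Let $p_i=p\ge1$, $c_i=c$ and $m=p-c$ for all $i$. Define

$$f(x)=1-\frac1{Kx},\qquad \zeta_0=1,\qquad \zeta_{j+1}=f(\zeta_j),$$

where the sequence stops if it reaches $0$. Let

$$\Sigma_K=\{x\in[0,1]:Kx(1-x)\ge1\}\ \cup\ \{\zeta_j,\ 1-\zeta_j:\ j\ge0\}.$$

For $K=1,2,3$, this set is $\{0,1\}$, $\{0,\frac12,1\}$ and $\{0,\frac13,\frac12,\frac23,1\}$. For $K\ge4$, the $\zeta_j$ decrease to the larger root of $Kx(1-x)=1$. Let $x_-\le p/d\le x_+$ be the nearest points of $\Sigma_K$ on either side of $p/d$.

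**Theorem 3 (Generic symmetric cost).** If the entries of $P_1,\dots,P_K$ are algebraically independent real numbers, then

$$\Delta=\max\Big\{\frac m{x_+},\ d-\frac c{x_-}\Big\}, \tag{5}$$

where the second term is omitted if $x_-=0$. For uniformly random $P_i$ over $\mathbb F_q$, Eq. (5) holds with probability tending to one as $q\to\infty$ in fixed characteristic.

The proof is in Appendix C. Theorems 1–3 show that (5) is the generic cost in the model of [7], for every $K$. In particular, the value $dm/p$ is reached as soon as $Kp(d-p)\ge d^2$.

## 6 Communication-Optimal Parameter Coaching

**Assumption 2 (generic weights).** In each layer, the off-diagonal weights $r_{ij}^l$, $j\ne i$, of all current and cached regularizers of the receivers are algebraically independent over $\mathbb Q$.

This holds for almost every choice of weight vectors from the probability simplex.

**Theorem 4 (Download cost of coaching).** Let the model have $D$ parameters. Suppose that every layer has the same $K$ receivers, each knowing $c$ combinations, where $1\le c\le N-1$. Under Assumption 2, the download cost is $D\Delta$, even if layers are coded jointly. Here $\Delta$ is given by (5) with $d=N$, $p=c+1$ and $m=1$. In particular:

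(i) If $K=N$, then $\Delta=N/(c+1)$.

(ii) If $c=1$, then

$$\Delta=\begin{cases}K,&K\le N/2,\\ K-1,&K=(N+1)/2,\\ N/2,&K\ge N/2+1.\end{cases}$$

The self-relationships do not appear in the answer. A receiver can add any multiple of its own layer to what it decodes, so they cannot affect the cost. The proof is in Appendix D. That appendix also shows that $N/2$ remains the cost of a layer with generic *symmetric* weights, when $K=N$ is even and $c=1$.

## 7 Numerical Evaluation

Table 1 evaluates Theorem 4 for $N=10$, the number of clients per round in the experiments of [1]. These are exact high-precision limits, not measurements.

**TABLE 1:** Download cost in model sizes for $N=10$.

| Receivers $K$ | Known combinations $c$ | Uncoded | Optimal |
|---|---|---|---|
| 10 | 1 | 10 | 5 |
| 8 | 1 | 8 | 5 |
| 4 | 1 | 4 | 4 |
| 10 | 2 | 10 | 10/3 |
| 4 | 2 | 4 | 3 |
| 4 | 3 | 4 | 5/2 |

For comparison, consider scalar linear codes with $K=N$ and $c=1$. Their subspace must contain the rows of the weight matrix with a modified diagonal. Matrices of corank $k$ have codimension $k^2$, so Assumption 2 forces $k^2\le N$. This is the classical count from factor analysis [17]. Such codes need at least 7 transmissions in the first row of the table, against the optimum of 5.

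## 8 Conclusion

For generic relationship weights and in the high-precision limit, a client's own model is worth exactly half of the coaching download. More generally, generic side information makes the linear programming relaxation of scalar linear coding exact. The alphabet in our construction is very large, so the code gives no practical gain at machine precision. The exact cost at a fixed precision, and the cost for general sparse cubes, are not determined here.

## Appendix A: Proof of Theorem 1

**Lemma 1.** Let $h$ be a function on the subspaces of $\mathbb F^d$ such that $0\le h(W)\le\dim W$ and

$$h(W+W')+h(W\cap W')\le h(W)+h(W').$$

Then there is a finitely supported random subspace $A$ with

$$\mathbb E\dim(A\cap W)\ge\dim W-h(W)$$

for every $W$, and with equality for $W=\mathbb F^d$.

*Proof.* For $t\in[0,1]$, the function $g_t(S)=h(S)-t\dim S$ is submodular. Let $\phi_W(t)$ be its infimum over $S\subseteq W$.

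The infimum is attained. Choose $S_k\subseteq W$ with $g_t(S_k)\le\phi_W(t)+2^{-k}$. Submodularity gives

$$g_t(S_k+\dots+S_l)\le\phi_W(t)+2^{1-k}.$$

Each space $\sum_{l\ge k}S_l$ equals a finite sum. These spaces decrease with $k$, so they stabilize at a minimizer. Sums of minimizers are minimizers, so there is a largest one, $A_t^W$. Write $A_t$ for it when $W=\mathbb F^d$.

Since $A_t\cap A_t^W\subseteq W$, we have

$$g_t(A_t+A_t^W)\le g_t(A_t)+g_t(A_t^W)-g_t(A_t\cap A_t^W)\le g_t(A_t).$$

Hence $A_t^W\subseteq A_t\cap W$. For $s<t$, we have

$$g_t(A_s)-g_t(A_s\cap A_t)\le g_s(A_s)-g_s(A_s\cap A_t)\le0,$$

and the same argument gives $A_s\subseteq A_t$. Thus $A_t$ takes finitely many values.

The function $\phi_W$ is a minimum of finitely many affine functions, one for each dimension. Its slope is $-\dim A_t^W$ except at finitely many points. Clearly $\phi_W(0)=0$. Taking a complement of $S$ in $W$ gives $h(W)\le h(S)+\dim W-\dim S$, so $\phi_W(1)=h(W)-\dim W$. Therefore

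$$\dim W-h(W)=\int_0^1\dim A_t^W\,dt\le\int_0^1\dim(A_t\cap W)\,dt,$$

with equality for $W=\mathbb F^d$. Take $A=A_t$ with $t$ uniform. ∎

**Finite fields.** Let $X$ be uniform and let $Z$ be the message. For a subspace $W$, fix a matrix $M_W$ whose rows form a basis of $W$. With $\mathsf H$ denoting Shannon entropy, put

$$h(W)=\frac{\mathsf H(M_WX\mid Z)}{n\log_2q}.$$

This satisfies the hypotheses of Lemma 1. Decodability gives $h(\mathcal P_i)\le c_i$, so the random subspace of the lemma is feasible in (2). Consequently,

$$\Delta\le d-h(\mathbb F^d)\le\frac{B_n}{n\log_2q}.$$

**Real numbers.** Take a sequence of codes with $b\to\infty$ whose rates tend to $\underline C$. Let the entries of $X$ be independent and uniform on $2^{-b}\{0,\dots,2^b-1\}$. Write $[Y]$ for the entrywise integer part of $2^bY$. Along a fixed nonprincipal ultrafilter, define

$$h(W)=\lim\frac{\mathsf H([M_WX]\mid Z)}{nb}.$$

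If the rows of $M$ lie in the row space of $M'$, then $\mathsf H([MX]\mid[M'X])=O(n)$, with a constant depending only on $M$ and $M'$. Hence $h$ does not depend on the bases. Also, Shannon's submodularity inequality holds for each pair $W,W'$ up to $O(n)$, so $h$ is submodular. Counting values gives $0\le h(W)\le\dim W$.

The matrix $2^{-b}[E_iP_iX]$ is admissible side information. Together with $Z$, it determines each entry of $[P_iX]$ up to three possibilities. Thus $h(\mathcal P_i)\le c_i$. Finally, $h(\mathbb R^d)\ge d-\underline C$. Lemma 1 gives $\Delta\le\underline C$. ∎

## Appendix B: Proof of Theorem 2

Below, implied constants do not depend on $Q$. Over finite fields they depend only on $K$, $d$ and $\eta$.

**Step 1: The alphabet.** Put $H_0=\{0,1\}$ and $H_{s+1}=H_s^+\supseteq H_s$. Every element of $H_s$ is an integer polynomial in the elements of $\Gamma$, of degree at most $s$ and with coefficients at most $(2d)^s$ in absolute value. Hence

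$$\log|H_s|\le(s+1)^{|\Gamma|}\log\big(2(2d)^s+1\big).$$

This bound is polynomial in $s$. So some $s$, bounded in terms of $|\Gamma|$, $d$ and $\eta$, satisfies $|H_{s+1}|\le|H_s|^{1+\eta}$. Take $H=H_s$.

**Step 2: The genericity condition.** Add an auxiliary receiver $0$ with $P_0=E_0=I_d$ and $c_0=d$. It also satisfies (3). Put

$$Y_{ia}=P_iG_a(H-H)^{u_a}.$$

All coordinates of vectors in $Y_{ia}$ lie in $H^+$. A vector in a fixed $\rho$-dimensional subspace is determined by a fixed set of $\rho$ coordinates. Therefore

$$|Y_{ia}\cap S|\le|H^+|^{\dim S}\quad\text{for every subspace }S. \tag{6}$$

We impose the following condition.

**(G)** For each $i$, the matrix $E_i$ maps every linearly independent set of at most $c_i$ vectors from $\bigcup_aY_{ia}$ to a linearly independent set.

For $i=0$ this is automatic. For each of the finitely many remaining sets, choose one minor of its image that is nonzero as a polynomial in $E_i$. The product of these minors is a nonzero polynomial of bounded degree, and (G) holds outside its zero set. Over $\mathbb F_q$, the Schwartz–Zippel bound shows that (G) fails with probability $O(1/q)$.

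Over $\mathbb R$, the existence of $G_a$ with prescribed ranks of $G_a$ and all $P_iG_a$ is a first-order statement about the entries of the $P_i$. By Tarski's transfer principle, we may choose the entries of $G_a$ algebraic over the field that those entries generate. The coefficients of our polynomial are then algebraic over this field. Hence Assumption 1 implies (G) for every $\eta$.

**Step 3: Separation.** Assume (G). Draw the $t_{aj}$ independently and uniformly from $[0,1]$ or $\mathbb F_q$. Fix $i$ and a nonzero string $(y_{aj})$ with $y_{aj}\in Y_{ia}$. Call the string *bad* if

$$\Big\|\sum_{a,j}t_{aj}E_iy_{aj}\Big\|_\infty\le\frac4Q,$$

or, over $\mathbb F_q$, if this sum vanishes. When $c_i=0$, Eq. (3) shows that there are no nonzero strings.

Otherwise, let $\rho\ge1$ be the smaller of $c_i$ and the rank of the string. By (G), some $\rho$ of the vectors $E_iy_{aj}$ are independent. They come from a fixed finite set. Conditioning on the other scalars shows that the string is bad with probability $O(Q^{-\rho})$.

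We count the strings for each value of $\rho$. By (3), (4) and (6), the number of all strings is at most

$$\prod_a|H^+|^{J_a\dim(P_iU_a)}\le Q^{(1-\eta)c_i}.$$

A string of rank $\rho<c_i$ spans one of $O(1)$ subspaces. By (6), the number of such strings is at most

$$O(1)\prod_a|H^+|^{\rho J_a}=O\big(Q^{(1-\eta)\rho}\big).$$

Thus the expected number of bad strings, over all receivers, is $O(Q^{-\eta})$. For large $Q$, fix scalars for which none is bad. Then, for all $v,v'\in V$,

$$P_iv=P_iv'\quad\text{or}\quad\|E_iP_i(v-v')\|_\infty>4/Q. \tag{7}$$

Over $\mathbb F_q$, the second alternative reads $E_iP_iv\ne E_iP_iv'$.

Each $G_a$ is injective. So receiver $0$ shows that different choices of the $h_{aj}$ give different points, which are more than $4/Q$ apart in the real case. By Step 1 and (3),

$$|V|=\prod_a|H|^{u_aJ_a}=\Omega\big(Q^{(d-\Delta)(1-2\eta)}\big). \tag{8}$$

**Step 4: Covering and decoding.** Over $\mathbb F_q$, a uniform shift of $V$ contains a given point with probability $|V|/q^d$. By a union bound, $O(q^d\log q/|V|)$ shifts suffice to cover $\mathbb F_q^d$. Algorithm 2 is correct by (7).

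Over $\mathbb R$, choose $\kappa\le1/2$ so that $2\kappa\|P_i\|\le1$ and $2\kappa\|E_iP_i\|\le1$ for all $i$, using operator norms induced by the maximum norm. Take a $\kappa/Q$-net of $[0,1]^d$ with $O(Q^d)$ points.

Since $\sum_aJ_a=O(b)$, the set $V$ lies in a cube of side $O(b)$. Choose $z$ uniformly from a suitable cube of side $O(b)$. Because the points of $V$ are separated, a given net point is within $\kappa/Q$ of $z+V$ with probability $\Omega(|V|Q^{-d}b^{-d})$. Therefore $O(b^{d+1}Q^d/|V|)$ shifts cover $[0,1]^d$ up to distance $2\kappa/Q$.

Suppose that $x$ is within $2\kappa/Q$ of $z+v$. Then $v$ passes the test in Algorithm 2. Any $v'$ that passes satisfies $\|E_iP_i(v-v')\|_\infty\le4/Q$, so $P_iv'=P_iv$ by (7). The output error is at most $2\kappa\|P_i\|/Q\le1/Q$.

In both cases, (8) bounds the number of bits per column by

$$(\Delta+2d\eta)\log_2Q+O(\log\log Q).$$

Choosing $\eta$ small proves both upper bounds. Under Assumption 1, let $\eta\to0$ and apply Theorem 1. ∎

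## Appendix C: Proof of Theorem 3

We first work over the algebraic closure of $\mathbb F$. An *arrangement* is a nonzero vector space with $K$ subspaces. Its *slope* is the mean dimension of the subspaces divided by the ambient dimension. Subspaces and quotients inherit arrangements by intersections and images. An arrangement is *semistable* if no nonzero subspace has larger slope. Equivalently, no nonzero quotient has smaller slope.

We use the Harder–Narasimhan theorem in the following form [14]. Every arrangement has a unique flag whose successive quotients are semistable with slopes $x_1>\dots>x_s$. Every nonzero subspace has slope at most $x_1$, and every nonzero quotient has slope at least $x_s$.

Call an arrangement *even* if its $K$ subspaces have equal dimension. Let $\mathcal S$ be the set of slopes of even semistable arrangements.

**(a) If $x>y$ belong to $\mathcal S$, then $y\le f(x)$.**

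Take corresponding arrangements of ambient dimensions $e$ and $e'$. Consider linear maps from the first to the second that send each subspace into its counterpart. They form a space of dimension at least $ee'\big(1-Kx(1-y)\big)$. The image of a nonzero such map would have slope at least $x$ as a quotient and at most $y$ as a subspace. So no such map exists, and $1-Kx(1-y)\le0$. This is the claim.

**(b) A generic arrangement with dimensions $(d,p)$ is either semistable, or has exactly two factors. In the latter case both are even, with slopes $x>p/d>f(x)$.**

Record the dimensions of the factors and of their subspaces. There are finitely many possible records, and each occurs on a set that is constructible over the prime field. The parameter space is irreducible, so exactly one record occurs on a dense open set. By uniqueness it is invariant under permuting the receivers. Hence all factors are even.

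Suppose that $s\ge2$. Let $A$ be the first member of the flag, of dimension $a$, and let $y$ be the slope of the quotient by $A$. For fixed $A$, the condition $\dim(A\cap\mathcal P_i)=x_1a$ has codimension $x_1a(1-y)(d-a)$ in the Grassmannian of $\mathcal P_i$. The space $A$ varies in a family of dimension $a(d-a)$. Density therefore requires

$$a(d-a)\ge Kx_1a(1-y)(d-a),$$

that is, $y\ge f(x_1)$. But $y$ is a weighted mean of $x_2,\dots,x_s$, and each is at most $f(x_1)$ by (a). Hence $s=2$ and $x_2=f(x_1)$.

**(c) $\mathcal S=\Sigma_K\cap\mathbb Q$.**

Clearly $\zeta_0=1\in\mathcal S$. Suppose that $\zeta_j\in\mathcal S$ is positive. By (a), no element of $\mathcal S$ lies in $(\zeta_{j+1},\zeta_j)$. Take a rational $z$ in this interval. By (b), there is $x$ with $x>z>f(x)$ and $x,f(x)\in\mathcal S$. Necessarily $x\ge\zeta_j$. If $x>\zeta_j$, then (a) gives $\zeta_j\le f(x)<z$, a contradiction. Thus $x=\zeta_j$ and $\zeta_{j+1}\in\mathcal S$.

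Taking annihilators preserves semistability and replaces each slope $x$ by $1-x$. This handles the points $1-\zeta_j$ and the gaps between them.

Finally, let $z$ be rational with $Kz(1-z)\ge1$, which means $f(z)\ge z$. Since $f$ is increasing, $x>z>f(x)$ is impossible. So $z\in\mathcal S$ by (b).

**The value of the program.** By (a)–(c), a generic arrangement is semistable if $p/d\in\Sigma_K$. Otherwise its two slopes are $x_+$ and $x_-$. In either case, every subspace $A$ satisfies

$$\frac1K\sum_i\dim(A\cap\mathcal P_i)\le\min\big\{x_+\dim A,\ \ p-x_-(d-\dim A)\big\}. \tag{9}$$

Taking expectations in (2) gives the lower bound in (5).

The members of the flag have equal intersection dimensions with all $\mathcal P_i$. They attain (9) at the endpoints of its linear pieces. Mixing two consecutive members so that the expected intersection dimension is $m$ attains (5).

By uniqueness, the flag is Galois invariant, and hence defined over $\mathbb F$. The dense open set in (b) contains the complement of a hypersurface defined over the prime field. Algebraically independent real entries avoid this hypersurface. In fixed characteristic, uniform entries avoid it with probability $1-O(1/q)$. ∎

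## Appendix D: Proof of Theorem 4

**One parameter.** Let $x\in\mathbb R^N$ collect the clients' values of one parameter. Let $R_i$ have as rows the unit vector $e_i^{\mathsf T}$, the $c-1$ cached weight vectors, and the current weight vector, in this order. The first $c$ rows are the side information.

Call real numbers *fresh* if they are algebraically independent over all numbers chosen before. Replace the $i$-th entry of each weight vector in $R_i$ by a fresh number. This only adds multiples of $e_i^{\mathsf T}$, so both row spaces are unchanged.

Choose an $N\times N$ matrix $G$ with fresh entries. The entries of all the $R_iG$ are algebraically independent. Indeed, their first rows are distinct rows of $G$, and their other rows determine the weight vectors rationally once $G$ is given.

Now choose square matrices $T_i$ with fresh entries. Put $P_i=T_i^{-1}R_iG$, and let $E_i$ consist of the first $c$ rows of $T_i$. The families $(P_i,T_i)_i$ and $(R_iG,T_i)_i$ determine each other rationally and have the same number of entries. So the former is algebraically independent as well.

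By Section 3.2, this instance has the same cost as the original one. It satisfies Assumption 1 and the hypothesis of Theorem 3. Coding each parameter separately gives the upper bound $D\Delta$.

**Joint coding.** The whole model is the direct sum of $D$ such instances. For a subspace $A$ of a direct sum of two spaces, let $A'$ be its intersection with the first summand and $A''$ its projection to the second. Then $\dim A=\dim A'+\dim A''$, and

$$\dim\big(A\cap(\mathcal P_i'\oplus\mathcal P_i'')\big)\le\dim(A'\cap\mathcal P_i')+\dim(A''\cap\mathcal P_i'').$$

By induction, (9) holds for the whole model with $(d,p)$ replaced by $(Dd,Dp)$. Theorem 1 gives the lower bound $D\Delta$.

**Case (i).** Let $K=N$. If $2\le p\le N-2$, then $p(N-p)\ge N$, so $p/N\in\Sigma_N$. The values $p=N-1$ and $p=N$ give $\zeta_1$ and $\zeta_0$. Hence $\Delta=N/p$.

**Case (ii).** Let $p=2$. The smallest points of $\Sigma_K$ are $0$, $1/K$ and, for $K\ge2$, $1/(K-1)$. Eq. (5) then gives the first two values.

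Always $\Delta\le N/2$, by mixing zero and the whole space equally. Moreover, $\Delta$ is nondecreasing in $K$. For even $N$, the value $N/2$ is already reached at $K=N/2$. For odd $N$, it is reached at $K=(N+3)/2$, because then $2/N\in\Sigma_K$:

- For $N=3$, we have $2/3=\zeta_1$.
- For $N=5$, we have $2/5=1-\zeta_4$.
- For $N\ge7$, we have $(N+3)(N-2)\ge N^2$. ∎

**Symmetric weights.** Let $K=N$ be even and $c=1$. Suppose that the weight matrix of a layer is symmetric, with algebraically independent entries above the diagonal. Give it a fresh diagonal, and call the result $M$. The entries of $F=M^{-1}$ on and above the diagonal are algebraically independent.

In the coordinates $z=Mx$, receiver $i$ wants $z_i$ and knows $F_{ii}z_i+\sum_{j\ne i}F_{ij}z_j$. Let the two rows of $P_i$ be $e_i^{\mathsf T}$ and row $i$ of $F$ with its diagonal entry set to zero. Let $E_i=\tau_i(F_{ii},1)$ with fresh $\tau_i$. Then Assumption 1 holds, so $C=\Delta\le N/2$.

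The upper right $N/2\times N/2$ block of $F$ is nonsingular. Hence $\mathcal P_1,\dots,\mathcal P_{N/2}$ are linearly independent, and $\dim A\ge\sum_{i\le N/2}\dim(A\cap\mathcal P_i)$ for every $A$. Thus $\Delta=N/2$. ∎
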